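# Local Polynomial Quasi-Likelihood Regression with Degree Nearly as Large as the Local Sample Size

Claude

*Autonomous unpublished manuscript*

The local polynomial quasi-likelihood estimator is known to be asymptotically normal when its degree $p$ is fixed. Series theory lets $p$ grow, but for polynomials it stops at the square root of the local sample size $nh$. Beyond that point the sample information matrix no longer approximates its mean. In this article we show that normality, with the usual sandwich covariance, persists for all $p+1\le nh/\{\ln(nh)\}^A$, where $A$ is a constant. We assume a concave quasi-likelihood, exponential moments, Hölder continuous regression and design functions, a kernel of standard form, and undersmoothing by a power of the logarithm. The point of estimation may lie in the boundary region, but not exactly at an endpoint of the support. The range is best possible up to the logarithmic factor, since the result is false when $p$ is of order $nh$. When $p\to\infty$ the asymptotic variance has a closed form that does not involve the kernel.

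KEY WORDS: Boundary effects; Christoffel function; growing degree; Hilbert transform; local likelihood; logistic regression; Poisson regression; series estimator.

## 1. INTRODUCTION

Fan, Heckman and Wand (1995), henceforth FHW, estimate a regression function by maximizing a kernel-weighted quasi-likelihood over polynomials of degree $p$. Their Main Theorem gives the joint normal limit of the fitted coefficients for fixed $p$, when the bandwidth satisfies $h\to0$ and $nh^3\to\infty$. (We follow their 1992 preprint.) A window holds about $nh$ observations, so one may ask how many coefficients can be fitted in it before the theorem fails.

Later refinements, such as the uniform Bahadur representation of Kong, Linton and Xia (2010), keep the degree fixed. Growing degrees have been studied through series estimation. For least squares with $k$ polynomial terms, Newey (1997) required $k^3/n\to0$. Belloni, Chernozhukov, Chetverikov and Kato (2015) and Chen and Christensen (2015) reduced this to $k^2\ln k/n\to0$. He and Shao (2000) and Gauss and Nagler (2024) treat nonlinear estimators of growing dimension by a quadratic approximation in all coordinates at once. Cattaneo, Feng and Shigida (2024) allow a nearly linear number of terms in M-estimation, but for piecewise polynomials of fixed degree.

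The square root is a real obstacle for such arguments. Beyond it the sample Gram matrix of the polynomials is not close to its expectation (Xu and Zhang 2024; see also Cohen, Davenport and Leviatan 2013). The fit can then be very large near the ends of the window. With a nonlinear link the criterion is far from quadratic there, and every fitted value depends on that part of the data.

In this article we show that this instability does not reach the point of estimation. Under the assumptions listed in the abstract, normality holds up to $p\approx nh$, apart from a logarithmic factor. We know of no earlier result of this kind for a nonlinear link and $p\gg\sqrt{nh}$.

The proof uses the residuals, which are orthogonal to all polynomials of degree $p$. Multiplying them by the estimation error gives a measure whose Hilbert transform nearly vanishes wherever the fit is accurate. This is a nonlinear analog of the reflectionless property of Green functions of Jacobi matrices (see Gesztesy and Zinchenko 2009), from which we borrow the idea. We also use the comparison of reproducing kernels due to Lubinsky (2009). The first step of Lemma 4 is a crude relative of the bounds of Coppersmith and Rivlin (1992) and Rakhmanov (2007) for polynomials bounded on a grid.

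Section 2 sets out the model and Section 3 the results. Section 4 concerns the choice of $p$ and $h$, and Section 5 lists what remains open. Conditions and proofs are in the Appendix.

## 2. THE MODEL AND ITS QUASI-LIKELIHOOD

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ is scalar with density $f$. Write
$$\mu(x)=E(Y|X=x),\qquad v(x)=\mathrm{var}(Y|X=x),\qquad \eta=g\circ\mu,$$
where $g$ is the link. A working variance function $V$, which need not be correct, defines the quasi-likelihood through $\partial Q(u,y)/\partial u=(y-u)/V(u)$. As in FHW, put
$$q_j(t,y)=\frac{\partial^j}{\partial t^j}Q(g^{-1}(t),y),\qquad \rho(x)=\{g'(\mu(x))^2V(\mu(x))\}^{-1}.$$
We also need the half deviance, $\mathrm{dev}=\sup_tQ(g^{-1}(t),Y)-Q(\mu(X),Y)$.

## 3. LOCALLY WEIGHTED MAXIMUM QUASI-LIKELIHOOD OF GROWING DEGREE

Let $K_h(z)=K(z/h)/h$, and let $\mathcal P_p$ be the polynomials of degree at most $p$. Let $\hat P$ maximize
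$$\sum_{i=1}^nQ(g^{-1}(P(X_i)),Y_i)K_h(X_i-x)\tag{3.1}$$
over all $P\in\mathcal P_p$. The estimators are $\hat\eta_r=\hat P^{(r)}(x)$. The rescaled window is
$$\mathcal D=\{z\in[-1,1]:x+hz\in\mathrm{supp}(f)\}=[-c_1,c_2].$$
Thus $c_1c_2=1$ at an interior point, and $c_1c_2=c$ at distance $ch$ from one endpoint of the support, $0\le c\le1$.

With $\mathbf z=(1,X-x,\ldots,(X-x)^p/p!)^T$, define
$$\boldsymbol\Sigma=E\{\rho(X)K_h(X-x)\mathbf z\mathbf z^T\},\qquad \boldsymbol\Gamma=E\{q_1(\eta(X),Y)^2K_h(X-x)^2\mathbf z\mathbf z^T\}.$$
Fix $r_0\ge0$. Let $\mathbf S_n$ be the block of $n^{-1}\boldsymbol\Sigma^{-1}\boldsymbol\Gamma\boldsymbol\Sigma^{-1}$ indexed by $0,\ldots,r_0$.

**Theorem 1a.** Suppose that Conditions (1)–(5) of the Appendix hold, $c_1c_2>0$ and $nh\to\infty$. There is a constant $A$, depending only on the exponents $s$ and $\alpha$ in those conditions, with the following property. Let $p=p_n\ge r_0$ and $\bar\eta=\bar\eta_n\in\mathcal P_p$ satisfy
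$$p+1\le\frac{nh}{\{\ln(nh)\}^A},\qquad \sup_{x+h\mathcal D}|\eta-\bar\eta|\le\Big(\frac{p+1}{nh}\Big)^{1/2}\frac1{\{\ln(nh)\}^A}.\tag{3.2}$$
Then (3.1) has a unique maximizer with probability tending to one, and
$$\mathbf S_n^{-1/2}\big(\hat\eta_r-\bar\eta^{(r)}(x)\big)_{r=0}^{r_0}\to_DN(\mathbf 0,\mathbf I_{r_0+1}).$$
The entry $(\mathbf S_n)_{rr}$ has exact order $(p+1)^{2r+1}/(nh^{2r+1})$.

**Theorem 1b.** If in addition $p\to\infty$, then
$$\Big\{\frac{\pi nh\sqrt{c_1c_2}}{p}\cdot\frac{f(x)}{v(x)g'(\mu(x))^2}\Big\}^{1/2}\{\hat\eta_0-\eta(x)\}\to_DN(0,1).$$

The next result shows that only the logarithm in the degree condition can be improved.

**Theorem 2.** Let $Y$ be standard normal and independent of $X$, let $g$ be the identity, and let $V=1$. Suppose that Conditions (2), (3) and (5) hold, $nh\to\infty$, and (3.1) has a unique maximizer with probability tending to one.

(i) If $c_1c_2>0$, and either $\hat\eta_0\to_P0$ or $(\mathbf S_n)_{00}^{-1/2}\hat\eta_0\to_DN(0,1)$, then $p/(nh)\to0$.

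(ii) If $c_1c_2=0$ and $\hat\eta_0\to_P0$, then $p^2/(nh)\to0$.

*Remark 1.* The degree condition in (3.2) admits every $p\le(nh)^{1-\epsilon}$, for any $\epsilon>0$. By Theorem 2(ii), the exclusion of exact endpoints from Theorem 1a cannot be removed.

*Remark 2.* For fixed $p$ and $h\to0$, Lemma 1 needs no undersmoothing and also holds at endpoints. It gives normality about the maximizer of the expected criterion under $nh\to\infty$ alone. The bias terms of FHW come from expanding that maximizer. This part is routine and we do not claim it as new.

*Example 1.* For a Bernoulli response with the logit, probit or complementary log-log link, Condition (1) holds. Condition (4) holds because $Y$ and dev are bounded. For the logit link the variance in Theorem 1b at an interior point is $p/[\pi nh f(x)\mu(x)\{1-\mu(x)\}]$.

*Example 2.* For a Poisson response with the log link, $\mathrm{dev}=Y\ln(Y/\mu)-Y+\mu$ has an exponential moment, so Conditions (1) and (4) hold. The interior variance is $p/\{\pi nhf(x)\mu(x)\}$.

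## 4. CHOICE OF DEGREE AND BANDWIDTH

By Theorem 1b, $p$ and $h$ affect the variance only through the ratio $p/h$. Suppose that $\eta$ has Hölder smoothness $t>0$ and that $p\ge t$. Jackson's theorem supplies $\bar\eta$ with error $O\{(h/p)^t\}$. So (3.2) holds when $p/h$ has order $n^{1/(2t+1)}(\ln n)^B$ with $B$ large. The error then has the usual optimal order $n^{-t/(2t+1)}$, up to logarithms.

The bandwidth may be fixed. In particular, the uniform kernel with a large $h$ gives the global polynomial maximum likelihood estimator. For $t\le1/2$ this choice has $p\gg\sqrt n$.

## 5. DISCUSSION

We have not tried to make $A$ small, and we do not know whether $p=o(nh)$ suffices. At an exact endpoint, Theorem 2 gives a necessary condition, but we have not determined the full range of degrees. For growing $p$ our moment and kernel conditions are stronger than those of FHW. The proof uses complex analysis in one variable and does not cover multiple covariates.

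## APPENDIX: PROOFS OF THEOREMS

**Conditions.**

1. The function $m=g^{-1}$ is defined on $\mathbb R$, has three continuous derivatives, and $m'>0$. On the range of $m$, $V$ is positive with two continuous derivatives. Also $q_2(t,y)<0$ for all real $t$ and all $y$ in the range of $Y$.
2. The support of $f$ is a compact interval. On it $f$ and $v$ are positive, $v$ is continuous, and $f$ and $\eta$ are Hölder continuous with exponent $s\in(0,1]$.
3. $K(z)=(1-z^2)^\alpha K_0(z)$ on $[-1,1]$ and $K=0$ elsewhere, where $\alpha\ge0$ and $K_0$ is positive and Lipschitz.
4. For some $c>0$, $\sup_xE[\exp\{c(|Y|+\mathrm{dev})\}\mid X=x]<\infty$.
5. Either $x\in\mathrm{supp}(f)$ and $h$ are fixed, or $h\to0$. In the second case $x$ is a fixed interior point, or lies in the support at distance $ch$ from an endpoint, with $c\in[0,1]$ fixed.

Condition (3) covers the uniform, triangular, Epanechnikov, biweight and tricube kernels.

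**Notation.** Map the window affinely onto $[-1,1]$, sending $x$ to $z_0$ and $X_i$ to $Z_i$. Discard the observations outside it, and regard $f,\eta,\rho,v,\hat P,\bar\eta$ as functions of $z$. Put
$$N=nh(c_1+c_2)/2,\qquad L=\ln N,\qquad \sigma^2=(p+1)/N,\qquad e=\sup|\eta-\bar\eta|.$$
Write $\mathbb P_NG=N^{-1}\sum_iG(Z_i,Y_i)$, so that $E\,\mathbb P_NG=\int Gf$ when $G$ depends on $z$ only. Let $I(t)=[-1+t,1-t]$. Below, $c$ and $C$ are positive constants, and $a$ is an exponent depending only on $s$ and $\alpha$. All three may change from line to line.

Let $k(z)$ be the kernel weight and $w=kf\rho$. Then
$$w=(1-z)^{\alpha_1}(1+z)^{\alpha_2}w_0,\qquad \alpha_j\in\{0,\alpha\},\qquad c\le w_0\le C.$$
For some $\gamma=\gamma(s,\alpha)\in(0,\frac12]$, both $w_0$ and $\sqrt w$ are $\gamma$-Hölder on $[-1,1]$, uniformly in $n$. Write $\|P\|_w^2=\int wP^2$.

Let $\ell(t,y)=-Q(m(t),y)$, which is strictly convex in $t$. Then $\ell'(t,y)=\{m(t)-y\}\lambda(t)$ with $\lambda=m'/V(m)$. Put $\varepsilon=Y-\mu(X)$. For $|u|\le2$, with $\lambda$ and $\lambda'$ evaluated at $\eta$,
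$$\ell'(\eta+u,Y)=\rho u-(\lambda+\lambda'u)\varepsilon+O\{(1+|Y|)u^2\}.\tag{A.1}$$
Define the noise measure $\xi$ and the linear fit $\Delta_0\in\mathcal P_p$ by
$$\int G\,d\xi=\mathbb P_N(k\lambda\varepsilon G),\qquad \int wP\Delta_0=\int P\,d\xi\quad(P\in\mathcal P_p).$$
Note that $\mathrm{var}(\int G\,d\xi)\asymp N^{-1}\int w^2G^2$.

We use the following classical facts (see DeVore and Lorentz 1993). If $P\in\mathcal P_q$ and $|P|\le1$ on $[-1,1]$, then:

- $|P'|\le q^2$ (Markov) and $|P'(z)|\le q(1-z^2)^{-1/2}$ (Bernstein) on $[-1,1]$;
- $|P|\le4^q$ on $[-2,2]$, and $|P(\zeta)|\le\exp(q|\zeta|)$ for complex $\zeta$.

For every $P\in\mathcal P_q$ there is also the Nikolskii–Bernstein bound
$$|P^{(r)}(t)|^2\le C_r\{(q+1)/d\}^{2r+1}\int_{t-d}^{t+d}P^2.\tag{A.2}$$
Finally, suppose that $E(\zeta_i^2|Z_i)\le t^2$, and that $\zeta_i=0$ outside a set on which a weight $w'$ is at least $w$. Expanding in an orthonormal basis and taking second moments gives
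$$\sup_{P\in\mathcal P_p}|(\mathbb P_N-E\,\mathbb P_N)(k\zeta P)|/\|P\|_{w'}=O_P(t\sigma).\tag{A.3}$$

For a unit vector $(t_r)$, possibly depending on $n$, let
$$\mathcal L(P)=\sum_{r\le r_0}t_r(p+1)^{-r}P^{(r)}(z_0).$$
Theorem 1 will follow from the next result.

**Main Theorem.** Suppose that Conditions (1)–(5) hold, $|z_0|<1$, $N\to\infty$, $r_0\le p\le NL^{-A}$ and $e\le\sigma L^{-A}$, where $A=A(s,\alpha)$ is large enough. Then $\hat P$ exists and is unique with probability tending to one, and
$$\mathcal L(\hat P-\bar\eta-\Delta_0)=o_P(\sigma).$$
Moreover $\mathrm{var}\,\mathcal L(\Delta_0)\asymp\sigma^2$, and $\mathcal L(\Delta_0)/\{\mathrm{var}\,\mathcal L(\Delta_0)\}^{1/2}\to_DN(0,1)$.

Lemmas 1 and 2 handle $p<L^A$. Everywhere else in its proof we assume the hypotheses of the Main Theorem and $p\ge L^A$. The numbers $d$ and $\delta$ will be fixed negative powers of $L$, at most $1/L$, and $A$ is chosen after them. Thus $\sigma$, $1/p$ and $e/\sigma$ are smaller than any given power of $d\delta/L$. Random inequalities are asserted with probability tending to one.

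Let $[G]=\int|G|+p^{-1}\mathrm{TV}(G)$, where TV is the total variation on $[-1,1]$. Let $H\phi(z)=\pi^{-1}\,\mathrm{p.v.}\int\phi(t)(z-t)^{-1}dt$ be the Hilbert transform. Put $b=L^2/p$, and define the truncated kernel
$$T(u)=(\pi u)^{-1}\exp(-u^2/b^2)\,1\{N^{-12}\le|u|\le Lb\}.$$
The key step is deterministic.

**Commutator Lemma.** Let $D\in\mathcal P_p$, and let $\nu$ be a signed measure on $[-1,1]$ of total variation at most $N$ that annihilates $\mathcal P_p$. Let $\phi$ vanish outside an interval $J$, with $[\phi]\le CL$ and $\frac12$-Hölder constant at most $N^3$. Suppose that the $Lb$-neighborhood $J^+$ of $J$ lies in $(-1,1)$, and that $|D|+|D'|/p\le M$ on $J^+$. Suppose also that, for some $\mathcal E\ge1/N$,
$$\Big|\int G\,d\nu-\int GwD\Big|\le\mathcal E[G]\quad\text{whenever }G\text{ vanishes outside }J^+.\tag{A.4}$$
Then, with $\tilde D=\sqrt w\,|D|$,
$$\Big|\int(H\phi)D\,d\nu\Big|\le\iint|T(z-t)|\,|\phi(z)-\phi(t)|\,\tilde D(z)\tilde D(t)\,dz\,dt+CL^2(\mathcal EM+p^{-\gamma}M^2).$$

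*Proof.* The function
$$(H\phi)(z)D(z)-H(\phi D)(z)=\frac1\pi\int\phi(t)\frac{D(z)-D(t)}{z-t}\,dt$$
lies in $\mathcal P_p$. Hence $\int(H\phi)D\,d\nu=\int H(\phi D)\,d\nu$.

The kernel $\{1-\exp(-u^2/b^2)\}/u$ is entire and bounded by $C/b$ on $|\mathrm{Im}\,u|\le b$. By Bernstein's theorem on approximation of analytic functions, each real translate of it is within $Cb^{-2}(1+b)^{-p}\le\exp(-L^2/3)$ of $\mathcal P_p$ on $[-1,1]$. The range $|u|<N^{-12}$ contributes $O(MN^{-3})$ to $H(\phi D)$, by Hölder continuity. The range $|u|>Lb$ of the Gaussian part contributes less. Therefore
$$\int H(\phi D)\,d\nu=\int T*(\phi D)\,d\nu+O(M/N).$$

The function $T*(\phi D)$ vanishes outside $J^+$, and $[T*(\phi D)]\le\|T\|_1[\phi D]\le CL^2M$. By (A.4) and the oddness of $T$, the last integral equals
$$\tfrac12\iint T(z-t)\{w(z)\phi(t)-w(t)\phi(z)\}D(z)D(t)\,dz\,dt+O(L^2\mathcal EM).$$
With $\omega_z=\sqrt{w(z)}$, the expression in braces is
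$$\omega_z\omega_t\{\phi(t)-\phi(z)\}+(\omega_z-\omega_t)\{\omega_z\phi(t)+\omega_t\phi(z)\}.$$
The second term contributes at most $CM^2\|\phi\|_1\int|T(u)||u|^\gamma du\le CL^2p^{-\gamma}M^2$. ∎

**Lemma 1.** Suppose that $(p+1)^{\alpha+3/2}(e+\sigma)\to0$. Then the expected criterion has a maximizer $P^*$ with $\|P^*-\bar\eta\|_w=O(e)$. With probability tending to one $\hat P$ exists and is unique, and $\|\hat P-P^*-\Delta_0\|_w=o_P(N^{-1/2})$.

*Proof.* This is the convexity argument of FHW and Pollard (1991). By Markov's inequality, $|P|\ge\frac12\|P\|_\infty$ on an interval of length $c(p+1)^{-2}$. Hence $\|P\|_\infty\le\Xi\|P\|_w$ with $\Xi=C(p+1)^{\alpha+1}$.

Work in a $w$-orthonormal basis. The function $P\mapsto E\,\mathbb P_Nk\ell(P,Y)$ has gradient $O(e)$ at $\bar\eta$. Its Hessian is $\mathbf I+O(u)$ when $\|P-\eta\|_\infty\le u\le1$. Convexity gives $P^*$, with $\|P^*-\eta\|_\infty=O(\Xi e)$.

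The sample gradient at $P^*$ has mean zero. By (A.3) it is $-\Delta_0+O_P(\Xi e\sigma)$, and $\|\Delta_0\|_w=O_P(\sigma)$. A second moment bound in Frobenius norm shows that the sample Hessian is $\mathbf I+O_P(\Xi\sigma+u)$, uniformly over $\|P-\eta\|_\infty\le u$. By convexity, $\|\hat P-P^*\|_w=O_P(\sigma)$. The mean value theorem then gives a remainder $O_P\{\Xi(e+\sigma)\sigma\}=o_P(N^{-1/2})$. ∎

**Lemma 2.** Let $|z_0|<1$ and $p\ge r_0$. Let $R_0\in\mathcal P_p$ represent $\mathcal L$, so that $\mathcal L(P)=\int wR_0P$ on $\mathcal P_p$. Then $\|R_0\|_w^2\asymp\int w^2R_0^2\asymp p+1$.

*Proof.* The upper bounds follow from (A.2). Let $q$ be the largest odd integer with $r_0+(r_0+1)(q-1)\le p$, and let $\mathcal T_q$ be the Chebyshev polynomial. Put $U(z)=\mathcal T_q(t)/\{t\mathcal T_q'(0)\}$ with $t=(z-z_0)/2$. Then
$$U(z_0)=1,\qquad |U(z)|\le C/\{1+(p+1)|z-z_0|\}.\tag{A.5}$$
The polynomials $P_r=\{(p+1)(z-z_0)\}^rU^{r_0+1}$, $r\le r_0$, lie in $\mathcal P_p$ and obey the same bound. The matrix of the numbers $(p+1)^{-j}P_r^{(j)}(z_0)$ is triangular and bounded, with diagonal entries $r!$. So some combination $P$ of the $P_r$ has $\mathcal L(P)=1$ and $\int P^2\le C/(p+1)$. Now $1=(\int wR_0P)^2\le\int w^2R_0^2\int P^2$. ∎

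**Lemma 3.** (a) We have $\max_i(|Y_i|+\mathrm{dev}_i)\le CL$. Every interval of length $t\ge L^2/N$ in $[-1,1]$ contains at least $cNt$ points $Z_i$ with $\varepsilon_i\ge0$, and at least $cNt$ with $\varepsilon_i\le0$. For all $G$ of bounded variation, $\mathbb P_N|G|\le C[G]$ and
$$\Big|\int G\,d\xi\Big|+|\mathbb P_N(k\lambda'\varepsilon G)|+\Big|\mathbb P_N(k\rho G)-\int wG\Big|\le L\sigma[G].$$

(b) Fix a nonrandom family of at most $N^6$ bounded functions $\omega\ge0$. The following holds for each $\omega$, each $q\le p$, and every $G$ that is within $1/N$ of an element of $\mathcal P_q$ on the support of $\omega$:
$$\mathbb P_N\,\omega k\{\ell(\bar\eta+G,Y)-\ell(\bar\eta,Y)-c\min(G^2,1)\}\ge-C\{L(q+1)\|\omega\|_\infty/N+e^2\,\mathbb P_N\omega\}.$$

*Proof.* (a) Since $v\ge c$ and fourth moments are bounded, $P(\pm\varepsilon\le0\mid X)\ge c$. The first two claims follow from Condition (4) and Chernoff's bound.

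Apply Bernstein's tail bound to intervals with endpoints on a grid of mesh $1/N$. Each of the three centered measures then gives mass $O(L^{1/2}\sigma/p)$ to every interval of length at most $2/p$. Rounding the endpoints costs $O(L^2/N)$, which is smaller. Such an interval contains at most $CN/p$ points. Divide $[-1,1]$ into $p$ equal cells, and sum by parts on each. This gives the remaining claims, because the sum over cells of the supremum of $|G|$ plus its variation is at most $Cp[G]$.

(b) We combine an exponential inequality with a counting bound, as in van de Geer (2000). Condition on the design. Let $\Lambda_i(u)=\ell(\eta(Z_i)+u,Y_i)-\ell(\eta(Z_i),Y_i)$. By convexity, for $\pm u\ge B>1$,
$$\Lambda_i(u)\ge\Lambda_i^\pm:=c(B-1)1\{\pm\varepsilon_i\le0\}-\mathrm{dev}_i.$$
Fix $B$ so large that $E\Lambda_i^\pm\ge2$. For $|u|\le B+1$, the mean of $\Lambda_i(u)$ is at least $cu^2$, and its centered part is at most $C|u\varepsilon_i|$. So, for small enough $c$ and $t_0$, each of the variables
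$$\tilde\Lambda_i=\Lambda_i(u)-c\min(u^2,1)\quad(|u|\le B+1),\qquad \tilde\Lambda_i=\Lambda_i^\pm-c$$
satisfies $E\exp(-t\tilde\Lambda_i)\le1$ for $0\le t\le t_0$.

Partition $\mathbb R$ into $N$ equal subintervals of $[-B-1,B+1]$ and two half-lines. For $P\in\mathcal P_q$, label $i$ by the part containing $(\bar\eta+P-\eta)(Z_i)$. The labels are determined by $CN^2$ hyperplanes in $\mathbb R^{q+1}$, so there are at most $(CN^2)^{q+1}$ labelings. To each label attach the corresponding $\tilde\Lambda_i$, with $u$ the midpoint for a bounded part. A union bound gives $\sum_i\omega(Z_i)k(Z_i)\tilde\Lambda_i\ge-CL(q+1)\|\omega\|_\infty$ for all labelings, all $\omega$ and all $q$. Passing from the midpoints to the values $(\bar\eta+G-\eta)(Z_i)$ costs $O(L/N)$ per observation.

It remains to change the base point from $\eta$ to $\bar\eta$. For $|u|\le e$ and $0\le t\le t_0$ we have $E\exp\{t\Lambda_i(u)\}\le\exp(Cte^2)$. Hence $\mathbb P_N\,\omega k\{\ell(\bar\eta,Y)-\ell(\eta,Y)\}\le C(e^2\mathbb P_N\omega+L\|\omega\|_\infty/N)$. Finally, $\min(u^2,1)\ge\frac12\min(G^2,1)-e^2$ when $|u-G|\le e$. ∎

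We record some consequences. Take $\omega=1$ and $q=p$ in (b). Far out along any ray from $\bar\eta$ in $\mathcal P_p$, $\min(G^2,1)=1$ at all but $p$ of the design points. So $\mathbb P_Nk\ell(\bar\eta+G,Y)$ eventually exceeds its value at $G=0$. By strict convexity, $\hat P$ exists and is unique.

Put $\Delta=\hat P-\bar\eta$, and define the residual measure $\hat\nu$ by $\int G\,d\hat\nu=\mathbb P_N\{k\ell'(\hat P,Y)G\}$. It annihilates $\mathcal P_p$. Convexity gives $\ell'(\hat P,Y)\Delta\ge\ell(\hat P,Y)-\ell(\bar\eta,Y)$. Hence the atoms of $\Delta\hat\nu$ are at least $-CL/N$, and they sum to zero. So $\Delta\hat\nu$ has total variation at most $CL$. The same is true of $\hat\nu$, whose atoms with $|\Delta|\le1$ are $O(L/N)$. Part (b) also gives
$$\mathbb P_Nk\min(\Delta^2,1)\le CL\sigma^2,\qquad\Big|\int\omega\Delta\,d\hat\nu\Big|\le CL\sigma^2\|\omega\|_\infty.\tag{A.6}$$
Here $\omega$ ranges over any fixed family of $N^5$ bounded signed functions; apply (b) to $\|\omega\|_\infty\pm\omega$.

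Suppose that $|\Delta|+|\Delta'|/p\le M\le1$ on an interval, and that $G$ vanishes outside it. Then (A.1) and part (a) give
$$\Big|\int G\,d\hat\nu-\int Gw\Delta+\int G\,d\xi\Big|\le CL(e+\sigma M+M^2)[G].\tag{A.7}$$

**Lemma 4.** On $I(\delta)$ we have $|\Delta|+|\Delta'|/p\le(L/\delta)^a\sigma$.

*Proof.* It suffices to prove the bound on $I(8\delta)$. In this proof $x$ denotes a variable point of $[-1,1]$.

*Step 1: a crude bound.* If $\varepsilon_i\Delta(Z_i)\le0$ and $|\Delta(Z_i)|\ge2$, then $|\ell'(\hat P(Z_i),Y_i)|\ge c$. The bound on the variation of $\Delta\hat\nu$ therefore gives $|\Delta(Z_i)|\le N^2/2$ whenever $Z_i\in I(\delta)$ and $\varepsilon_i\Delta(Z_i)\le0$.

For $x\in I(2\delta)$, let $P(t)=\Delta(x+\delta t)(1-t^2)^p$. The maximum of $|\Delta(x+\delta t)|$ over $|t|\le1$ is at most $4^p$ times its maximum over $|t|\le\frac12$. So $|P|$ attains its maximum over $[-1,1]$ at some $|t|\le0.95$. By Bernstein's inequality, $P$ keeps its sign and half its maximal size on an interval of length $c/p$. By Lemma 3(a), the image of that interval contains a $Z_i$ with $\varepsilon_i\Delta(Z_i)\le0$. Hence $|\Delta|\le N^2$ on $I(2\delta)$.

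*Step 2: local energy.* Put $b_1=L^8b$. For $x\in I(3\delta)$, Step 1 gives $|\Delta(\zeta)|\le N^2\exp(p|\zeta-x|/\delta)$ for complex $\zeta$. By Cauchy's estimates, the Taylor polynomial of degree $q=\lceil CL^{10}/\delta\rceil$ approximates $\Delta$ and $\Delta'$ within $N^{-2}$ on $J_x=[x-3b_1,x+3b_1]$.

Define
$$\chi_x(z)=(2b_1)^{-1}\{1-|z-x|/(2b_1)\}_+,\qquad W(x)=\int\chi_x\Delta\,d\hat\nu.$$
Apply Lemma 3(b) with this $q$ and $\omega=\chi_x$, for $x$ on a grid of mesh $N^{-4}$. The variation bound on $\Delta\hat\nu$ extends the result to all $x\in I(3\delta)$:
$$W(x)+\tau\ge c\,\mathbb P_N\chi_xk\min(\Delta^2,1)\ge0,\qquad\tau=CL\sigma^2/\delta.$$
For $x\in I(4\delta)$, put $\bar W(x)=b_1^{-1}\int_{|t-x|\le4b_1}\{W(t)+\tau\}\,dt$. Then
$$\bar W(x)\ge cb_1^{-1}\,\mathbb P_N1_{J_x}k\min(\Delta^2,1).$$
Let $\Theta_1\ge\sigma^2$ be at most $\sigma^2$ times a fixed power of $L/\delta$. We claim that $\bar W(x)\le\Theta_1$ implies
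$$\sup_{J_x}(|\Delta|+|\Delta'|/p)\le(L/\delta)^a\Theta_1^{1/2},\qquad b_1^{-1}\int_{J_x}w\Delta^2\le C\Theta_1.\tag{A.8}$$
Indeed, by Markov's inequality the Taylor polynomial is at least half its maximum on a subinterval of length $cb_1/q^2$. This subinterval contains at least $cNb_1/q^2$ points, where $k\ge c\delta^\alpha$. That bounds $\Delta$, and Markov's inequality then bounds $\Delta'$. Lemma 3(a) converts the sum into the integral.

*Step 3: the Cauchy transform.* Let $I=I(4\delta)$. For $\mathrm{Im}\,\zeta>0$, define
$$F(\zeta)=\tau+\frac i\pi\int_I\frac{W(t)}{\zeta-t}\,dt.$$
Then $\mathrm{Re}\,F$ is at least the Poisson integral of the nonnegative function $(W+\tau)1_I$. By (A.6), $\int_I|W|\le\int_IW+4\tau\le C\tau$.

For $x\in I(5\delta)$, the boundary value of $\mathrm{Im}\,F$ is $HW(x)-H(W1_{I^c})(x)$. The second term has the form $\int\omega_x\Delta\,d\hat\nu$ with $|\omega_x|\le1/\delta$. By (A.6) on a grid, it is $O(\tau)$. Thus
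$$\mathrm{Im}\,F(x)=-\int(H\chi_x)\Delta\,d\hat\nu+O(\tau).$$

Let $\Theta=(L/\delta)^{a_1}\sigma^2$, and suppose that $\bar W(x)\le CL^6\Theta$. By (A.7), (A.8) and Lemma 3(a), the Commutator Lemma applies with $\phi=\chi_x$, $D=\Delta$, $\nu=\hat\nu$,
$$M=(L/\delta)^a\Theta^{1/2},\qquad \mathcal E=CL(\sigma+M^2).$$
Its double integral is at most $Cb\,b_1^{-2}\int_{J_x}w\Delta^2\le CL^{-2}\Theta$. Choose $a_1=a_1(s,\alpha)$ large, and then $A$ large. The other terms are then also at most $L^{-2}\Theta$. So, on $I(5\delta)$,
$$\bar W(x)\le CL^6\Theta\quad\Longrightarrow\quad|\mathrm{Im}\,F(x)|\le CL^{-2}\Theta.\tag{A.9}$$

*Step 4: excluding large values.* The function $\Psi=F/(\Theta+F)$ is analytic and satisfies
$$|\Psi|\le1,\qquad|\mathrm{Im}\,\Psi|\le\min\{|\mathrm{Im}\,F|/\Theta,\ \Theta/|F|\}.$$
We claim that $|\mathrm{Im}\,\Psi(x+ib_1)|\le CL^{-2}$ for all $x\in I(6\delta)$. This is clear if $|F(x+ib_1)|\ge L^2\Theta$. Otherwise, the lower bound for $\mathrm{Re}\,F$ gives $\bar W(x')\le CL^6\Theta$ whenever $|x'-x|\le L^2b_1$. By (A.9), $|\mathrm{Im}\,\Psi(x')|\le CL^{-2}$ for these $x'$. The rest of the real line has Poisson measure $O(L^{-2})$ seen from $x+ib_1$. This proves the claim.

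Poisson's formula in the half-plane $\mathrm{Im}\,\zeta>b_1$ now gives
$$|\mathrm{Im}\,\Psi(x+it)|\le C(L^{-2}+t/\delta),\qquad x\in I(7\delta),\ t\ge b_1.$$
The gradient estimate for harmonic functions then yields
$$|\Psi'(x+it)|\le C(L^{-2}/t+1/\delta),\qquad x\in I(8\delta),\ 2b_1\le t\le\delta/L.$$
So $\Psi(x+it)$ varies by $O(1/L)$ over this range of $t$. At $t=\delta/L$ we have $|F|\le C\tau L/\delta=o(\Theta)$. Hence $|\Psi(x+2ib_1)|\le\frac12$, and so $|F(x+2ib_1)|\le\Theta$. Therefore $\bar W(x)\le C\Theta$, and (A.8) completes the proof. ∎

We next need two versions of the linear fit. One is small up to the ends of the window, and the other has no residuals there. Take $\delta\le d^2$, and extend $w_0$ by constants beyond $\pm1$. Define
$$w_*=w1_{I(2\delta)},\qquad w_-=w1_{I(\delta)},\qquad w_+=(1+\delta-z)^{\alpha_1}(1+\delta+z)^{\alpha_2}w_0\,1\{|z|\le1+\delta\}.$$
Thus $w_*\le w_-\le w\le w_+$. Let $\xi_*$ be the restriction of $\xi$ to $I(2\delta)$. Define $\Delta_\pm\in\mathcal P_p$ by $\int w_\pm P\Delta_\pm=\int P\,d\xi_*$ for all $P\in\mathcal P_p$. By (A.3), $\|\Delta_\pm\|_{w_\pm}=O_P(\sigma)$.

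**Lemma 5.** (a) The quantity $|\Delta_+|+|\Delta_+'|/p$ is at most $(L/\delta)^a\sigma$ on $[-1,1]$. It is at most $(L/d)^a\sigma$ on $I(d/2)$, and at most $L\sigma$ on a fixed neighborhood of $z_0$.

(b) On $I(d/2)$ we have $|\Delta_+-\Delta_-|\le(L/d)^a\delta^{\gamma/2}\sigma$.

(c) We have $E\{\mathcal L(\Delta_+-\Delta_0)^2\}=o(\sigma^2)$, and $\mathcal L(\Delta_+)$, standardized, is asymptotically $N(0,1)$.

*Proof.* Consider the functional $P\mapsto p^{-r}P^{(r)}(x)$. For a weight $w'$, let $R_{w'}\in\mathcal P_p$ be its representer, and let $\kappa(w')=\|R_{w'}\|_{w'}^2$ be its squared norm. If $w'\le w''$, expanding the square gives the identity behind Lubinsky's (2009) comparison:
$$\|R_{w'}-R_{w''}\|^2_{w'}+\|R_{w''}\|^2_{w''-w'}=\kappa(w')-\kappa(w'').\tag{A.10}$$

Let $x\in I(d/2)$, $\theta=6\delta/d$ and $z'=x+(1-\theta)(z-x)$. Then
$$1\pm z'\ge(1-\theta)(1+\delta\pm z)+2\delta,$$
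so $w_+(z)\le(1+C\theta^\gamma)w_*(z')$. The substitution $P(z)\mapsto P(z')$ preserves $\mathcal P_p$ and multiplies the functional by $(1-\theta)^r$. Hence $\kappa(w_*)\le(1+C_r\theta^\gamma)\kappa(w_+)$. So, for any ordered pair of our four weights, (A.10) is at most $C_r\theta^\gamma\kappa(w_+)$.

For $r\le1$, (A.2) gives $\kappa(w_+)\le p\delta^{-a}$ on $[-1,1]$, $\kappa(w_+)\le pd^{-a}$ on $I(d/2)$, and $\kappa(w_-)\le p\delta^{-a}$ on $I(2\delta)$. For every $r$ it gives $\kappa(w_+)\le C_rp$ near $z_0$. By the Cauchy–Schwarz inequality, the corresponding representers are $O(p\delta^{-a})$ on $I(2\delta)$.

Now $p^{-r}\Delta_\pm^{(r)}(x)=\int R_{w_\pm}\,d\xi_*$ is a sum of independent terms of size $O(\delta^{-a}\sigma^2|\varepsilon_i|)$. The variance for $\Delta_+$ is at most $C\kappa(w_+)/N$. On $I(d/2)$, the variance for $\Delta_+-\Delta_-$ is at most $C\theta^\gamma\kappa(w_+)/N$. Bernstein's tail bound on a grid of mesh $N^{-3}$, with Markov's inequality between grid points, proves (a) and (b).

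At $x=z_0$, the variance of $p^{-r}(\Delta_+-\Delta_0)^{(r)}(z_0)$ is at most
$$CN^{-1}\big(\|R_w-R_{w_+}\|_w^2+\|R_w\|^2_{w-w_*}\big)=O(\theta^\gamma\sigma^2).$$
Lemma 2 and Lyapounov's theorem now give (c). ∎

**Proof of the Main Theorem.** The variance claim is Lemma 2. By passing to subsequences we may treat two cases separately.

If $p<L^A$, then $e=o(N^{-1/2})$, and Lemmas 1 and 2 give the representation. Lyapounov's condition holds because $\|R_0\|_\infty\le C\Xi(p+1)^{1/2}$ and $\Xi/\sqrt N\to0$.

Now let $p\ge L^A$. By Lemma 5(c), it suffices to show that $\mathcal L(D)=o_P(\sigma)$, where $D=\Delta-\Delta_+$. Put
$$\nu_-=w_-\Delta_-\,dz-\xi_*,\qquad \nu=\hat\nu-\nu_-,\qquad J=I(d).$$
Then $\nu$ annihilates $\mathcal P_p$ and has variation at most $CL$. Use Lemma 4 on $I(d/2)$, Lemma 5 and (A.7). The conditions on $D$ and $\nu$ in the Commutator Lemma hold with
$$M=(L/d)^a\sigma,\qquad\mathcal E=(L/d)^a\sigma(\delta^{\gamma/2}+\sigma+L^{-A}).$$

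*Step 1: a multiplier.* Let $\beta=Lb$. Off $J$, let $S(\zeta)=\{\zeta^2-(1-d)^2\}^{1/2}$, with $S(\zeta)\sim\zeta$ at infinity, and define
$$\Phi(\zeta)=\{\beta+(\zeta-z_0)/S(\zeta)\}^{-1}.$$
The ratio $(\zeta-z_0)/S$ is a convex combination of the principal root $\{(\zeta+1-d)/(\zeta-1+d)\}^{1/2}$ and its reciprocal. So it has positive real part, and $\Phi$ is bounded and analytic off $J$. Write the boundary values of $\Phi$ from above as $\psi-i\phi$. Cauchy's formula gives $\psi=\Phi(\infty)+H\phi$.

Outside $J$ we have $\phi=0$, and $0\le\psi\le C\sqrt d$ on $[-1,1]\setminus J$. On $J$,
$$\Phi=\frac1{\beta-i\Omega},\qquad\psi=\beta|\Phi|^2,\qquad\Omega(z)=\frac{z-z_0}{\{(1-d)^2-z^2\}^{1/2}}.$$
The function $\Omega$ is increasing and $|\Omega|\ge|z-z_0|$. Hence $\int_J|\Phi|\le CL$, and $\Phi$ has variation $\pi/\beta$ on $J$. So $[\phi]+[\psi1_J]\le CL$. The $\frac12$-Hölder constant of $\phi$ is $O(\beta^{-2})$, and it is $O(1)$ outside any fixed neighborhood of $z_0$.

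Near $z_0$ we have $|\phi(z)-\phi(t)|\le C|z-t||\Phi(z)\Phi(t)|$. Since $\int|uT(u)|\,du\le Cb$, the double integral in the Commutator Lemma is at most
$$Cb\int_J|\Phi|^2wD^2+Cb^{1/2}M^2=\frac CL\int_J\psi wD^2+Cb^{1/2}M^2.$$
Also $\int\psi D\,d\nu=\int(H\phi)D\,d\nu$, because $\int D\,d\nu=0$. Apply (A.4) to $G=\psi D1_J$, and put $\omega=\psi1_{[-1,1]\setminus J}$. Absorbing the term with factor $C/L$, we obtain
$$\frac12\int_J\psi wD^2\le-\int\omega D\,d\nu+CL^2(\mathcal EM+p^{-\gamma}M^2).\tag{A.11}$$

*Step 2: the ends of the window.* By convexity,
$$\int\omega D\,d\hat\nu\ge\mathbb P_N\,\omega k\{\ell(\bar\eta+\Delta,Y)-\ell(\bar\eta,Y)\}-\mathbb P_N\,\omega k\{\ell(\bar\eta+\Delta_+,Y)-\ell(\bar\eta,Y)\}.$$
The first term is at least $-C\sqrt dL\sigma^2$, by Lemma 3(b). By (A.1) and Lemma 5(a), the subtracted term equals
$$-\int\omega\Delta_+\,d\xi+O\{\sqrt dL(\mathbb P_Nk\Delta_+^2+e^2)\}.$$
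This is $O_P(\sqrt dL\sigma^2)$, by (A.3) and Lemma 3(a).

Next, (A.6), Lemma 4 and Lemma 3(a) give $\|\Delta\|_{w_-}^2\le CL\sigma^2$. So, by the Cauchy–Schwarz inequality and (A.3),
$$\Big|\int\omega D\,d\nu_-\Big|\le\|D\|_{w_-}\,O_P(\sqrt d\,\sigma)=O_P(\sqrt dL\sigma^2).$$
Altogether, $-\int\omega D\,d\nu\le\sqrt dL^2\sigma^2$.

*Step 3: conclusion.* For $|z-z_0|\le1/p$ we have $\psi\ge1/(2\beta)=p/(2L^3)$. So (A.11) gives
$$p\int_{|z-z_0|\le1/p}D^2\le C\sigma^2\big\{\sqrt dL^5+(L/d)^a(\delta^{\gamma/2}+\sigma+L^{-A}+p^{-\gamma})\big\}.$$
By Lemma 4 on $I(1/L)$ and Lemma 5(a), $|D|\le L^{a_0}\sigma$ on a fixed neighborhood of $z_0$. The exponent $a_0$ does not depend on $d$ or $\delta$. Choose $d$, then $\delta$, then $A$, so that the right side of the last display is at most $L^{-2a_0-4}\sigma^2$.

Let $G(t)=D(z_0+t/p)/(L^{a_0}\sigma)$ on $[-1,1]$. Then $\|G\|_2\le L^{-2a_0-2}$, and each derivative of $G$ is bounded, by Bernstein's inequality. Apply (A.2) on $[-\epsilon,\epsilon]$ to the Taylor polynomial of $G$ of degree $2r$. This gives
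$$|G^{(r)}(0)|\le C_r(\epsilon^{-r-1/2}\|G\|_2+\epsilon^{r+1}).$$
Taking $\epsilon=\|G\|_2^{1/(2r+1)}$ yields $|G^{(r)}(0)|\le C_r\|G\|_2^{1/2}$. Hence $p^{-r}|D^{(r)}(z_0)|\le C_r\sigma/L$ for each $r\le r_0$. ∎

**Proof of Theorem 1.** Since $N\asymp nh$, (3.2) with $A+1$ in place of $A$ implies the hypotheses of the Main Theorem. In the original variable, $\mathbf S_n$ is the covariance matrix of the derivatives of $\Delta_0$ at $x$. Theorem 1a follows by the Cramér–Wold device.

For Theorem 1b, let $\mathcal K_q$ be the reproducing kernel of $\mathcal P_q$ for $w$. Take $r_0=0$, so that $R_0=\mathcal K_p(z_0,\cdot)$. Consider first a fixed weight that is positive almost everywhere on $[-1,1]$, and continuous and positive near $z_0$. Lubinsky (2009, Theorem 2.1 and Remark (c)) gives
$$\mathcal K_q(z_0,z_0)\sim q/\{\pi w(z_0)(1-z_0^2)^{1/2}\}.$$
This also applies to our $w$, whose ratio to such a weight tends uniformly to one.

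Take $j\to\infty$ with $j=o(p)$, and let $P(z)=\mathcal K_{p-2j}(z_0,z)\{1-(z-z_0)^2/4\}^j$. Then
$$\|R_0-P\|_w^2\le\mathcal K_p(z_0,z_0)-\mathcal K_{p-2j}(z_0,z_0)=o(p).$$
The integral of $wP^2$ outside any fixed neighborhood of $z_0$ is $o(p)$. So the probability density $wR_0^2/\mathcal K_p(z_0,z_0)$ concentrates at $z_0$. Therefore
$$\mathrm{var}\,\Delta_0(z_0)=\frac1N\int\frac{k\lambda^2v}{\rho}\,wR_0^2\sim\frac{p}{\pi N(1-z_0^2)^{1/2}}\cdot\frac{\lambda^2v}{\rho^2f}(z_0).$$
Finally, $\lambda/\rho=g'(\mu)$, $N(1-z_0^2)^{1/2}=nh\sqrt{c_1c_2}$ and $e=o(\sigma)$. ∎

**Proof of Theorem 2.** Given the design, $\hat\eta_0=\sum_ia_iY_i$ is centered normal. It reproduces polynomials, so $\sum_ia_iU(Z_i)=1$ whenever $U\in\mathcal P_p$ and $U(z_0)=1$. Its conditional variance is thus at least $1/\sum_iU(Z_i)^2$.

(i) Suppose that $p\ge cN$ along a subsequence. Uniqueness forces $p\le CN$, so $(\mathbf S_n)_{00}=O(1)$ by Lemma 2. Take $U$ as in (A.5), and fix $t\ge1$. For large $n$, with probability at least $\exp(-Ct)$, no $Z_i$ lies within $t/p$ of $z_0$. Given this event, $E\sum_iU(Z_i)^2\le C/t$. Hence $\liminf P(|\hat\eta_0|>t)\ge\exp(-Ct)$ for all $t\ge1$. This contradicts both consistency and a normal limit with bounded variance.

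(ii) Say $z_0=-1$, and take $U(z)=\{1-\mathcal T_p(-z)\}/\{p^2(1+z)\}$. Then $U(-1)=1$ and $0\le U\le\min[1,2/\{p^2(1+z)\}]$. So $E\sum_iU(Z_i)^2\le CN/p^2$, and consistency forces $p^2/N\to0$. ∎
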